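# Only linearizable Quadratic Assignment Problems have small cost-affine reductions to a Linear Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which instances of the Quadratic Assignment Problem can be reduced to one Linear Assignment Problem of subexponential size when auxiliary facilities and locations are allowed. The reduction must return the optimal value for every choice of the linear costs, and its own costs must depend affinely on them. A linearizable instance of size $n$ needs no auxiliary facilities. We prove that every other instance needs $2^{\Omega(n)}$ of them, which is best possible up to the constant in the exponent. The bound is unconditional. It also holds for such reductions to minimum cost flow, matroid intersection and M-convex submodular flow. For Linear Assignment Problems of subexponential size whose assignments all decode to assignments, we further show that auxiliary facilities reduce the additive error of the best linear approximation by at most a constant factor.

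*Keywords:* Quadratic Assignment Problem, Linear Assignment Problem, linearization, extended formulations

## 1. Introduction

In the Quadratic Assignment Problem (QAP), $n$ facilities are placed at $n$ locations, one at each, and every pair of placements incurs a cost. Let $\Pi_n$ be the set of $n\times n$ permutation matrices. In Lawler's form [1], which contains that of Koopmans and Beckmann [2], the task is to compute

$$z(c)=\min_{X\in\Pi_n}\ Q(X)+\langle c,X\rangle,\qquad Q(X)=\sum_{i,j,k,l=1}^n C_{ijkl}\,x_{ij}x_{kl}. \tag{1}$$

The matrix $c$ holds the linear costs. The problem is strongly NP-hard [3], whereas the case $Q=0$ is the polynomially solvable Linear Assignment Problem (LAP).

Erdoğan and Tansel [4] looked for QAPs that can be solved as LAPs. Their additively decomposable instances are *linearizable*: there is a matrix $\hat c$ with $Q(X)=\langle\hat c,X\rangle$ on $\Pi_n$. For every $c$, problem (1) is then the LAP with costs $\hat c+c$. This LAP uses only the original facilities and locations, although reductions in combinatorial optimization usually draw their power from auxiliary objects. We ask which further objectives $Q$ can be handled by a larger LAP.

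We keep two features of the additive reduction. It gives $z(c)$ for every $c$, and its costs are affine in $c$. We call any LAP with these features a *model* of $Q$. Some restriction is necessary, since otherwise a reduction could solve the instance and output the answer. Validity for all $c$ is natural because $c$ is part of the input, and because it is how branching decisions and Lagrangian multipliers enter the problem. A model may depend on $Q$ in any way, and need not be efficiently constructible.

Our main result is that every non-linearizable $Q$ requires models of exponential size (Theorem 1). This holds for each individual instance, however sparse or structured its costs are, and also when the LAP is replaced by a much more general network problem. Theorem 2 treats approximate LAP models, under the additional assumption that their assignments decode to assignments.

Linearizable instances have been studied since Bookhold [5]. Kabadi and Punnen [6] characterized them and showed how to recognize them in $O(n^4)$ time, so their algorithm decides which case of Theorem 1 applies. Punnen and Kabadi [7] obtained $O(n^2)$ time for the Koopmans–Beckmann form. Adams and Waddell [8] related linearizability to linear programming, and Çela, Deineko and Woeginger [9] treated structured cases. In all of this work the LAP has order $n$. If the constraints on the locations are dropped, many genuinely quadratic objectives do reduce to flow or M-convex intersection problems [10,11]. Our result shows that these classes have no counterpart for the QAP.

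Lower bounds on extension complexity, such as [12], cannot give Theorem 1. For example, $Q=-x_{11}x_{22}$ has a linear programming model of size $O(n^2)$ by disjunctive programming [13]. The closest earlier technique is that of Fiorini and Pashkovich [14], who proved exponential bounds for uncapacitated flow formulations and asked about capacitated ones. We borrow their ideas of making arc labels nonnegative and recombining paths at common nodes. The main additional difficulty is that $Q$ is arbitrary, so its other interactions might compensate for the defect created by a recombination.

## 2. Instances with small models

In this section we define models, state the two theorems and prove them.

### 2.1. Models and main results

A *network problem* of size $m$ consists of a digraph with $m$ nodes and arcs in total, and a cost

$$\Phi(y)=\sum_e f_e(y_e)+f(\partial y)$$

on real arc flows $y$. Here $\partial y$ is outflow minus inflow, each $f_e$ is polyhedral convex, and $f$ is polyhedral M-convex. The value $+\infty$ is allowed. This is the M-convex submodular flow problem, which includes weighted matroid intersection [15].

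We use just one property of $f$ [15, Sections 6.12–6.13]. At each point $x$ of its domain, its directional derivative satisfies

$$f'(x;d)=\min\Big\{\sum_{u,v}\xi_{uv}\,f'(x;\chi_v-\chi_u):\ \xi\ge0,\ \sum_{u,v}\xi_{uv}(\chi_v-\chi_u)=d\Big\}, \tag{2}$$

where $\chi_u$ is a unit vector. For LAPs and minimum cost flows, $f$ merely fixes the supplies and (2) is trivial.

A *network model* of $Q$ is a network problem together with affine maps $\varphi$ and $\psi$ such that

$$z(c)=\min_y\ \Phi(y)+\psi(y)+\langle c,\varphi(y)\rangle\qquad\text{for all }c\in\mathbb R^{n\times n}. \tag{3}$$

Equivalently, linear arc costs and a constant term, all affine in $c$, are added to $\Phi$. We make no sign or integrality assumption on $\varphi$. A *LAP model of order $N$* is a network model whose network problem is an $N\times N$ LAP, possibly with forbidden cells. Its size is at most $N^2+2N$. These definitions apply to any real function on $\Pi_n$.

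**Theorem 1.** *There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for every QAP objective $Q$ of size $n\ge n_0$. If $Q$ is linearizable, it has a LAP model of order $n$. Otherwise every LAP model of $Q$ has order at least $2^{\gamma n}$, and every network model has size at least $2^{\gamma n}$.*

Only the constant $\gamma$ can be improved. Consider $Q=-x_{11}x_{22}$, which is not linearizable by Lemma 1 below. Form the digraph on the subsets of $\{1,\dots,n\}$ in which the arc $S\to S\cup\{j\}$, $j\notin S$, costs $c_{|S|+1,j}$. Subtract $1$ from the cost of $\{1\}\to\{1,2\}$. A shortest path from the empty set to the full set has length $z(c)$, and this path problem is a LAP of order $2^n-1$.

For the second result, call a LAP with affine maps $\varphi,\psi$ an *$\varepsilon$-model* if two conditions hold. The sides of (3) differ by at most $\varepsilon$ for every $c$, and $\varphi$ maps every feasible assignment into $\Pi_n$.

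**Theorem 2.** *Let $n\ge n_0$. If $Q$ has an $\varepsilon$-model of order less than $2^{\gamma n}$, then some matrix $\hat c$ satisfies $|Q(X)-\langle\hat c,X\rangle|\le10^4\varepsilon$ for all $X\in\Pi_n$.*

Conversely, a linear function within $\varepsilon$ of $Q$ is an $\varepsilon$-model of order $n$.

The proofs run as follows. A non-linearizable objective gives a discount for performing two disjoint cyclic exchanges together. A model must represent each such pair by one cycle of its residual network. If the network is small, two of these cycles can be recombined so that the exchanges collide but still receive the discount. This is impossible in a correct model. Throughout, $n$ is sufficiently large and logarithms have base 2.

### 2.2. Interactions between exchanges

An *exchange* is a difference $X'-X$ of two permutation matrices. Its *order* is its number of nonzero rows. It is *cyclic* if the facilities that move are permuted in one cycle, and it is a *rectangle* if its order is 2. Two exchanges are *disjoint* if they share no nonzero row and no nonzero column. Any signed sum of pairwise disjoint exchanges is an exchange.

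Regard $Q$ as a quadratic form on all real matrices, and define the symmetric bilinear form

$$b(U,V)=Q(U+V)-Q(U)-Q(V).$$

For all matrices $X,U,V$ we have

$$b(U,V)=Q(X+U+V)-Q(X+U)-Q(X+V)+Q(X). \tag{4}$$

If $U$ and $V$ are disjoint exchanges, $X$ can be chosen so that all four arguments lie in $\Pi_n$.

We need the following local test for linearizability. We claim no novelty for it (compare [6]) and include a proof for completeness.

**Lemma 1.** *$Q$ is linearizable if and only if $b(U,V)=0$ for all disjoint rectangles $U,V$.*

**Proof.** Necessity follows from (4). For sufficiency, let $X$ assign $i$ to $j$ and $k$ to $l$, and let $X'$ interchange these two locations. By (4), the difference $Q(X)-Q(X')$ is unchanged by a transposition of two other facilities. It is therefore a function $\ell(i,k;j,l)$, antisymmetric in $i,k$ and in $j,l$. Put $\ell=0$ if $i=k$ or $j=l$.

Fix distinct locations $j,l,p$, and set

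$$t(i,k)=\ell(i,k;j,l)+\ell(i,k;l,p)+\ell(i,k;p,j).$$

For distinct facilities $i,k,r$, this is the alternating sum of $Q$ over the six assignments of $i,k,r$ to $j,l,p$, with the other facilities fixed. Cyclic symmetry gives $t(i,k)=t(k,r)$. Using a fourth facility $r'$, we get

$$t(i,k)=t(k,r)=t(r,r')=t(r',k)=t(k,i)=-t(i,k).$$

So $t=0$, which gives $\ell(i,k;j,l)=\ell(i,k;j,1)-\ell(i,k;l,1)$. The same argument applies with facilities and locations interchanged. With $\hat c_{ij}=\ell(i,1;j,1)$ we obtain

$$\ell(i,k;j,l)=\hat c_{ij}+\hat c_{kl}-\hat c_{il}-\hat c_{kj}.$$

Thus $Q-\langle\hat c,\cdot\rangle$ is invariant under transpositions and is constant on $\Pi_n$. The constant can be absorbed into $\hat c$. □

Put $L=\lfloor n/4\rfloor$. Let $M$ be the largest value of $|b(A,B)|$ over disjoint cyclic exchanges $A,B$ of order $L$.

**Lemma 2.** *If $U,V$ are disjoint exchanges of orders at most $n-L$, then $|b(U,V)|\le25M$.*

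**Proof.** Enclose $U$ and $V$ in square submatrices of orders $n_1,n_2\ge L$ that share no row or column. Within the first, write $U=X'-X$. Let $A_X$ be a uniformly random cyclic exchange of order $L$ that can be applied to $X$ within this submatrix. Each row moves with probability $L/n_1$, to a uniformly random other column. Hence

$$\mathbb E A_X=\frac{L}{n_1(n_1-1)}(\mathbf 1-n_1X),\qquad\text{so}\qquad U=\frac{n_1-1}{L}\,(\mathbb EA_X-\mathbb EA_{X'}),$$

where $\mathbf 1$ is the all-ones submatrix. Express $V$ in the same way. Bilinearity gives $|b(U,V)|\le4n_1n_2M/L^2\le(n/L)^2M\le25M$. □

By Lemmas 1 and 2, $M>0$ whenever $Q$ is not linearizable. Assume $M>0$ until the end of Section 2.4. Choose $A,B$ attaining $M$, and negate $A$ if necessary so that $b(A,B)=-M$. Renumber the locations so that both exchanges can be applied to the identity matrix $I$.

A matrix with zero row and column sums is determined by its off-diagonal entries. These form a signed circulation in the complete digraph on $\{1,\dots,n\}$, and we identify the matrix with this circulation. Each $X-I$, for $X\in\Pi_n$, is then a union of vertex-disjoint directed cycles. In particular, $A$ and $B$ are vertex-disjoint directed cycles of length $L$. We use the words *vertices* and *edges* for this digraph, and *nodes* and *arcs* for networks.

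Put $F(U)=Q(I+U)-Q(I)$. Then

$$F(U+V)=F(U)+F(V)+b(U,V). \tag{5}$$

We next find a part of the instance whose interactions are small compared with $M$. Let $q=\lfloor L/6000\rfloor$ and $\kappa=M/40$. A *block* consists of $q$ edges of $A$ and $q$ edges of $B$, called *slots*, and $2q$ vertices outside $A$ and $B$, called *labels*. An exchange *lies in the block* if its nonzero rows are tails of slots or labels, and its nonzero columns are heads of slots or labels.

**Lemma 3.** *There is a block with the following properties.*

(i) *Let $U$ be an exchange in the block. Let $V$ be $A$, $B$ or an exchange in the block. If $U$ and $V$ are disjoint, then $|b(U,V)|\le\kappa$.*

(ii) *If $d_1,\dots,d_r$ are pairwise disjoint exchanges in the block and $\xi,\eta\in[-1,1]^r$, then*
$$\Big|\sum_{i\ne j}\xi_i\eta_j\,b(d_i,d_j)\Big|\le4\kappa.$$

**Proof.** Take 3000 blocks with no common slot or label. Exchanges in different blocks are disjoint, and the blocks involve at most $2L\le n-L$ rows in total.

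In block $t$, choose $U_t$ disjoint from $B$ to maximize $b(U_t,B)$. By Lemma 2 applied to $\sum_tU_t$ and $B$, these maxima sum to at most $25M$. The same holds with $A$ in place of $B$.

Next choose disjoint $U_t,V_t$ in block $t$ to maximize $b(U_t,V_t)$. With independent uniform signs $\sigma_t$, Lemma 2 gives

$$\sum_t b(U_t,V_t)=\mathbb E\,b\Big(\sum_t\sigma_tU_t,\sum_t\sigma_tV_t\Big)\le25M.$$

In some block the three maxima therefore sum to at most $75M/3000=\kappa$. Since exchanges can be negated, this proves (i).

It suffices to prove (ii) for sign vectors $\xi,\eta$. For a uniformly random subset $R$ of the indices, the sum equals $4\,\mathbb E\,b(\sum_{i\in R}\xi_id_i,\sum_{j\notin R}\eta_jd_j)$. Now apply (i). □

Fix this block. Assign its labels to its slots by a uniformly random bijection, and switch each slot *on* or *off* by an independent fair coin. The *route* of a slot $(u,v)$ with label $w$ is the path $u\to w\to v$ if the slot is on, and the edge $(u,v)$ if it is off.

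Replacing the slots by their routes turns $A$ and $B$ into vertex-disjoint cycles $A_s$ and $B_s$. We call $s=A_s+B_s$ a *configuration*. It does not record the labels of slots that are off. Applying Lemma 3(i) to $A_s-A$ and $B_s-B$ gives

$$b(A_s,B_s)\le-M+3\kappa<0. \tag{6}$$

### 2.3. The residual network of a model

For any function $\tilde Q$ on $\Pi_n$, put $\tilde F(X-I)=\tilde Q(X)-\tilde Q(I)$. Let $T(\tilde Q)$ be the cone generated by $(0,1)$ and the vectors $(X-I,\tilde F(X-I))$, $X\in\Pi_n$.

**Lemma 4.** *Suppose that $\tilde Q$ has a network model of size $m$, and that $\tilde F(s)<\tilde F(A_s)+\tilde F(B_s)$ for every configuration $s$. Then there is a digraph $D$ with at most $(m+1)^2$ arcs, in which each arc $a$ carries a nonnegative edge vector $Y_a$ and a number $h_a$, with the following properties.*

(i) *The sum $(Y(W),h(W))$ along every closed directed walk $W$ lies in $T(\tilde Q)$.*

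(ii) *Every configuration $s$ has a directed cycle $\Gamma_s$ whose sum is $\lambda_s(s,\tilde F(s))$ for some $\lambda_s>0$.*

**Proof.** Consider the polyhedra

$$\operatorname{conv}\{(X,\tilde Q(X)):X\in\Pi_n\}+\mathbb R_+(0,1)\qquad\text{and}\qquad\{(\varphi(y),t):t\ge\Phi(y)+\psi(y)\}.$$

Both are closed upwards. By (3), every functional $(c,1)$ has the same finite minimum on both, so they are equal. Choose $y^0$ with $\varphi(y^0)=I$ and $\Phi(y^0)+\psi(y^0)=\tilde Q(I)$. Taking tangent cones gives

$$T(\tilde Q)=\{(\varphi_0(d),t):\ t\ge\Phi'(y^0;d)+\psi_0(d)\},$$

where $\varphi_0,\psi_0$ are the linear parts of $\varphi,\psi$.

Let $D$ be the residual network at $y^0$, with the following arcs:

- a forward and a backward copy of each arc $e$, carrying $(\pm\varphi_0(\chi_e),\ f_e'(y^0_e;\pm1)\pm\psi_0(\chi_e))$;
- an arc $(u,v)$ for each ordered pair of distinct nodes, carrying $(0,f'(\partial y^0;\chi_v-\chi_u))$;
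- one loop carrying $(0,1)$.

Arcs with infinite $h_a$ are omitted, and only off-diagonal entries are kept in $Y_a$. By (2) and the convexity of the $f_e$, the cone $T(\tilde Q)$ is the image of the nonnegative circulations of $D$. This gives (i).

Each edge coordinate is nonnegative on $T(\tilde Q)$. Viewed as a length function on $D$, it therefore has no negative cycle. Adding potential differences makes it nonnegative on every arc, without changing sums along closed walks. Thus we may assume $Y_a\ge0$.

For (ii), decompose a circulation with image $(s,\tilde F(s))$ into positive multiples of directed cycles. The image of each part lies in $T(\tilde Q)$ and uses only edges of $s$. It therefore has the form $(\alpha A_s+\beta B_s,h)$, where

$$h\ge\alpha\tilde F(A_s)+\beta\tilde F(B_s)+\min(\alpha,\beta)\big(\tilde F(s)-\tilde F(A_s)-\tilde F(B_s)\big).$$

Over all parts, $\alpha$ and $\beta$ each sum to $1$, and $h$ sums to $\tilde F(s)$. The last bracket is negative, so every part has $\alpha=\beta$ and $h=\alpha\tilde F(s)$. Take a part with $\alpha>0$. □

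### 2.4. Colliding pairs

Fix $D$ and the cycles $\Gamma_s$, each with a starting node. Write $|D|$ for the number of arcs. Given configurations $s,s'$, let $d_i$ be the route of slot $i$ in $s'$ minus its route in $s$. This is an exchange in the block.

We call $s,s'$ a *colliding pair* if $\Gamma_s$ and $\Gamma_{s'}$ contain paths $W,W'$ with the same initial node and the same final node such that:

- (a) $Y(W')-Y(W)=\sum_{i\in J}\alpha_id_i$ for a set $J$ of slots with $d_i\ne0$ and $\alpha_i>0$;
- (b) there are a slot $i_0\in J$ with $\alpha_{i_0}=\max_{i\in J}\alpha_i$ and a slot $j_0\notin J$ on the other cycle, which are on in both configurations and whose labels in $s'$ are those in $s$ interchanged;
- (c) no other label is used at different slots by $s$ and $s'$.

The definition is symmetric in $s,s'$. By (c), the exchanges $d_i$ are pairwise disjoint, except for the pair $d_{i_0},d_{j_0}$.

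To find a colliding pair we use an ordered variant of the rectangle bound for unique disjointness [16]. The auxiliary signs in its proof follow the conditioning method of [17]. Give the letters $+,-,0$ probabilities $\frac14,\frac14,\frac12$, and let $\nu$ be the product measure on words of length $r$. Two words *conflict* at a position if one has $+$ there and the other has $-$.

**Lemma 5.** *Suppose that $S$ contains no two words whose first difference is a conflict and is their only conflict. Then $\nu(S)\le2^{-r/8}$.*

**Proof.** We may assume that $r>0$ and $S\neq\emptyset$. Draw $\omega$ from $\nu$ conditioned on $S$. Let $\sigma_i=\omega_i$ if $\omega_i\ne0$, and let $\sigma_i$ be an independent uniform sign otherwise. The pair $(\omega,\sigma)$ is uniform on its support, so its entropy is $H(\omega,\sigma)=2r+\log\nu(S)$. Let $xr$ be the expected number of zeros in $\omega$.

By hypothesis, given $(\omega_{<i},\sigma_{>i})$ there is a sign that $\omega_i$ cannot take. Fix one such sign for each value of $(\omega_{<i},\sigma_{>i})$. The event that $\sigma_i$ equals it has probability $\Pr(\omega_i=0)/2$, and forces $\omega_i=0$. In all other cases $\omega_i\in\{0,\sigma_i\}$. Hence

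$$H(\omega,\sigma)\le r+\sum_iH(\omega_i\mid\omega_{<i},\sigma_{\ge i})\le2r-xr/2.$$

Also, $\omega$ is determined by $\sigma$ and the positions of its zeros. So $H(\omega,\sigma)\le r+rH_2(x)$, where $H_2$ is the binary entropy. The first bound proves the claim when $x\ge1/4$. The second proves it when $x<1/4$, because $H_2(1/4)<7/8$. □

**Lemma 6.** *If $|D|<\frac13\,2^{q/4000}$, there is a colliding pair.*

**Proof.** Suppose there is none. We divide the configurations into classes and bound the probability of each. A vector *touches* a slot of $s$ if it is positive on some edge of that slot's route. By nonnegativity, $Y_a$ is supported on the edges of $s$ whenever $a\in\Gamma_s$.

*Step 1: choosing the paths.* An edge of a route determines its slot and whether that slot is on. A fixed arc therefore lies on $\Gamma_s$ and touches more than $q/4$ slots with probability at most $2^{-q/4}$. Discard all configurations that have such an arc. Their total probability is at most $|D|2^{-q/4}$.

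For each remaining $s$, let $W_s$ be the shortest initial segment of $\Gamma_s$ for which $p_s=Y(W_s)$ touches at least $q/4$ slots. The set $P$ of touched slots satisfies $q/4\le|P|<q/2$. The *class* of $s$ is $(u,v,P)$, where $W_s$ runs from $u$ to $v$.

*Step 2: counting the classes.* If $s$ and $s'$ have the same $(u,v)$, replacing $W_s$ by $W_{s'}$ in $\Gamma_s$ gives a closed walk. By Lemma 4(i), $p_{s'}-p_s$ is a circulation. Thus $\delta=\partial p_s$ depends only on $(u,v)$.

Call a label $w$ *special* if $\delta(w)\ne0$. Every configuration with ends $(u,v)$ must use every special label. Put $t=\lfloor q/2000\rfloor$, and discard the configurations that have more than $t$ special labels. Their total probability is at most $|D|^22^{-q/2000}$.

Fix a remaining pair $(u,v)$. The set of slots carrying the special labels can be chosen in at most $\binom{2q}{t}$ ways, and all these slots are touched. Removing their routes leaves at most $t+2$ pieces of the two cycles.

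Along a piece, $p_s$ changes at each vertex by the value of $\delta$, which is zero at labels. Its values on the slots of the piece are therefore determined up to an additive constant. Since $p_s\ge0$, either all these slots are touched, or exactly those of minimum value are untouched. The number of possible sets $P$ is thus at most

$$\binom{2q}{t}2^{t+2}\le4\cdot2^{\,2qH_2(1/4000)+q/2000}\le4\cdot2^{q/125}.$$

*Step 3: bounding one class.* Fix $(u,v,P)$. Each cycle has more than $q/2$ slots outside $P$. We can therefore pair each slot of $P$ with its own slot outside $P$ on the other cycle. Call a pair *free* if its two slots are both on or both off. The pairs are free independently, each with probability $1/2$.

Condition on the set of free pairs, on the unordered set of two labels assigned to each free pair, and on the labels and switches of all other slots. Each free pair is then off, or on in one of two ways. Denote these states by $0,+,-$. They are independent, with probabilities $\frac12,\frac14,\frac14$. So configurations correspond to words distributed according to $\nu$.

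Let $s,s'$ belong to the class and satisfy the conditioning. The circulation $p_{s'}-p_s$ uses only edges of $s$ and $s'$, and vanishes on the routes of all slots outside $P$. Deleting those routes breaks both cycles, and different slots of $P$ use different labels. The only undirected cycles that remain consist of two routes of one slot. It follows that

$$p_{s'}-p_s=\sum_{i\in P}\alpha_id_i.$$

In particular, the value of $p_s$ on the first edge of the route of $i$ is the same for all configurations under consideration. We take this value as $\alpha_i$. If $d_i\ne0$, the two routes share no edge, so $p_s$ equals $\alpha_i$ on its whole route. As the slot is touched, $\alpha_i>0$.

Order the free pairs by nonincreasing $\alpha_i$. Two words whose first difference is their only conflict would satisfy (a)–(c), with $(i_0,j_0)$ the pair at that position. By Lemma 5, the conditional probability of the class is at most $2^{-r/8}$, where $r$ is the number of free pairs. Averaging over the conditioning bounds its probability by

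$$\Big(\frac{1+2^{-1/8}}2\Big)^{|P|}\le2^{-|P|/20}\le2^{-q/80}.$$

The three steps give

$$1\le|D|2^{-q/4}+|D|^22^{-q/2000}+4|D|^22^{q/125-q/80}\le6|D|^22^{-q/2000},$$

contrary to the hypothesis. □

We now show that a collision loses the discount (6), and that the other interactions cannot make up for the loss. We use Grothendieck's inequality, whose constant is less than 2 [18]. It states that, for a real matrix $(a_{ij})$ and Euclidean vectors $u_i,v_j$ of norm at most 1,

$$\Big|\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\xi_i,\eta_j=\pm1}\sum_{i,j}a_{ij}\xi_i\eta_j. \tag{7}$$

**Lemma 7.** *Let $s,s'$ be a colliding pair, let $Z=\sum_{i\in J}\alpha_id_i$ and $\alpha=\alpha_{i_0}$, and let $\lambda,\lambda'>0$. If $(\lambda s+Z,h)$ and $(\lambda's'-Z,h')$ lie in $T(Q)$, then*

$$h+h'\ge\lambda F(s)+\lambda'F(s')+\alpha M.$$

**Proof.** Write $\lambda s+Z=\sum_g\mu_gg$ with $h\ge\sum_g\mu_gF(g)$, where $\mu_g>0$ and each $g$ is a nonempty union of vertex-disjoint directed cycles.

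Every $g$ uses only edges of $s$ and the routes in $s'$ of slots in $J$. These edges form two rings, obtained from $A_s$ and $B_s$ by giving some slots a second route. By (b) and (c), the rings share exactly one vertex: the label used by $s'$ at $i_0$ and by $s$ at $j_0$. Every directed cycle therefore goes around one ring, and

$$g=e_AA_s+e_BB_s+\sum_{i\in J}e_id_i,$$

with coefficients in $\{0,1\}$ that depend on $g$. A coefficient $e_i$ can equal 1 only if the ring of $i$ is used. Moreover, $e_{i_0}=1$ excludes the other ring. Comparing coordinates gives

$$\sum_g\mu_ge_A=\sum_g\mu_ge_B=\lambda,\qquad\sum_g\mu_ge_i=\alpha_i,\qquad\sum_g\mu_ge_Ae_B\le\lambda-\alpha. \tag{8}$$

Let $O_i\in\{A_s,B_s\}$ be the cycle containing slot $i$, and let $\bar O_i$ be the other cycle. Put $\Delta_i=F(d_i)+b(d_i,O_i)$. By (5), with all sums over $J$,

$$\begin{aligned}F(g)={}&e_AF(A_s)+e_BF(B_s)+e_Ae_B\,b(A_s,B_s)+\sum_ie_i\Delta_i\\&+\sum_{i\ne i_0}e_ie_Ae_B\,b(d_i,\bar O_i)+\sum_{i<j}e_ie_j\,b(d_i,d_j).\end{aligned}$$

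Multiply by $\mu_g$ and sum over $g$. The terms contribute as follows.

- By (6) and (8), the first three terms contribute at least $\lambda F(s)+\alpha(M-3\kappa)$.
- The fourth contributes $\sum_i\alpha_i\Delta_i$.
- The fifth contributes at most $\alpha\sum_{i\ne i_0}|b(d_i,\bar O_i)|$ in absolute value. Any signed sum of the $d_i$ with $i\ne i_0$ on $A$ is disjoint from $B$ and from $B_s-B$. By Lemma 3(i), these slots contribute at most $2\kappa\alpha$. The slots on $B$ do likewise, for a total of $4\kappa\alpha$.
- The last contributes $\frac12\sum_{i\ne j}b(d_i,d_j)\langle u_i,u_j\rangle$, where $u_i=(\sqrt{\mu_g}\,e_i)_g$ has squared norm $\alpha_i\le\alpha$. By (7) and Lemma 3(ii), this is at most $4\kappa\alpha$ in absolute value.

Consequently,

$$h\ge\lambda F(s)+\sum_{i\in J}\alpha_i\Delta_i+\alpha(M-11\kappa). \tag{9}$$

By symmetry, (9) also holds for $h',\lambda',s'$, with $\Delta_i'=F(-d_i)-b(d_i,O_i')$, where $O_i'$ is the cycle of $s'$ containing slot $i$.

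The difference $O_i'-O_i$ is the sum of $d_j$ over all slots $j$ on the same cycle as $i$. Also $F(d_i)+F(-d_i)=b(d_i,d_i)$. Hence

$$\Delta_i+\Delta_i'=-\sum_{j\ne i\text{ on the cycle of }i}b(d_i,d_j).$$

The $d_j$ on one cycle are pairwise disjoint. Apply Lemma 3(ii) to each cycle, with $\eta_j=1$, with $\xi_i=\alpha_i/\alpha$ for $i\in J$, and with $\xi_i=0$ otherwise. This gives $|\sum_{i\in J}\alpha_i(\Delta_i+\Delta_i')|\le8\kappa\alpha$. Adding the two versions of (9) proves the lemma, since $2M-30\kappa\ge M$. □

### 2.5. Exact and approximate models

Since $q\sim n/24000$, we can fix $\gamma>0$ and $n_0$ so that every model of size or order less than $2^{\gamma n}$ satisfies $(m+1)^2<\frac13 2^{q/4000}$.

**Proof of Theorem 1.** The linearizable case is immediate. Otherwise $M>0$. Suppose that $Q$ has a model of size or order less than $2^{\gamma n}$. By (5) and (6), Lemma 4 applies with $\tilde Q=Q$, and Lemma 6 gives a colliding pair $s,s'$.

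Interchange the paths $W,W'$ between $\Gamma_s$ and $\Gamma_{s'}$. This produces two closed walks, whose sums $(\lambda_ss+Z,h)$ and $(\lambda_{s'}s'-Z,h')$ lie in $T(Q)$. Together the walks use the same arcs as the two cycles, so

$$h+h'=\lambda_sF(s)+\lambda_{s'}F(s').$$

This contradicts Lemma 7. □

**Proof of Theorem 2.** Let $\tilde Q(X)$ be the least cost, at $c=0$, of an assignment of the model that $\varphi$ maps to $X$. Taking $c=-\rho X$ with $\rho\to\infty$ shows that such an assignment exists and that $|\tilde Q(X)-Q(X)|\le\varepsilon$. The given LAP is an exact model of $\tilde Q$, and $|\tilde F-F|\le2\varepsilon$.

We first show that $M\le12\varepsilon$. Suppose not. By (6),

$$\tilde F(s)-\tilde F(A_s)-\tilde F(B_s)\le-M+3\kappa+4\varepsilon<0.$$

Apply Lemma 4 to $\tilde Q$, choosing $y^0$ to be an assignment. Sending one unit around a directed cycle of $D$ turns $y^0$ into an assignment, so the edge vector of that cycle has the form $X-I$. Hence every $\lambda_s$ equals 1, and $Y$ is integral on closed walks.

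Lemma 6 gives a colliding pair. Interchanging its paths gives $(s+Z,h),(s'-Z,h')\in T(\tilde Q)$, with

$$h+h'=\tilde F(s)+\tilde F(s')\le F(s)+F(s')+4\varepsilon.$$

The vector $Z$ is integral, so $\alpha\ge1$. By (8), any decomposition of $s+Z$ or $s'-Z$ into nonempty unions of disjoint cycles has total weight at most 2. Therefore $(s+Z,h+4\varepsilon)$ and $(s'-Z,h'+4\varepsilon)$ lie in $T(Q)$. Lemma 7 now gives $M\le12\varepsilon$, a contradiction.

It remains to approximate $Q$ by a linear function. View $Q$ as a function of a permutation $\pi$. Let $R$ be a uniformly random set of $\lfloor n/2\rfloor$ facilities, and let $\sigma,\tau$ be independent uniform permutations of $R$ and its complement. Define an operator on functions of permutations by

$$(\mathcal SQ)(\pi)=\mathbb E\,[\,Q(\pi)-Q(\pi\sigma)-Q(\pi\tau)+Q(\pi\sigma\tau)\,].$$

It annihilates linear functions and has norm at most 4 in the maximum norm. By (4) and Lemma 2, $\|\mathcal SQ\|_\infty\le25M$.

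The products $x_{ij}x_{kl}$ are matrix coefficients of the action of the symmetric group on ordered pairs. Young's rule [19] therefore gives $Q=Q_0+Q_1+Q_2$, where $Q_0$ is linear and $Q_1,Q_2$ lie in the isotypic components indexed by $(n-2,2)$ and $(n-2,1,1)$. The corresponding irreducible representations have dimensions $n(n-3)/2$ and $(n-1)(n-2)/2$.

Since $\mathcal S$ is convolution with a class function, it multiplies $Q_i$ by a scalar $\theta_i$. In either representation, the subspaces fixed by all $\sigma$ and by all $\tau$ have dimensions $\binom{\lceil n/2\rceil}2$ and $\binom{\lfloor n/2\rfloor}2$. Their intersection has dimension at most 1. Taking traces shows that $\theta_i=\frac12+o(1)$. Finally,

$$\theta_1\theta_2\,(Q_1+Q_2)=(\theta_1+\theta_2-\mathcal S)\,\mathcal SQ.$$

Thus $\|Q-Q_0\|_\infty\le(20+o(1))\cdot25M\le10^4\varepsilon$ for large $n$. □

Theorem 1 also distinguishes the two classes of [4]. The additive class is linearizable, so its reduction survives any change of the linear costs. The multiplicative class has $Q(X)=\langle v,X\rangle^2$, for which $b(U,V)=2\langle v,U\rangle\langle v,V\rangle$. Under a sign condition it is solved by one LAP when $c=0$. As soon as two disjoint rectangles have nonzero $v$-cost, however, every model valid for all $c$ has exponential size.

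## 3. Conclusion

Among reductions that preserve the optimal value and are affine in the linear costs, linearization is the only way to solve a QAP as one LAP of subexponential size. Capacities, polyhedral convex arc costs and matroid intersection constraints do not enlarge the class.

This is a statement about models, and does not imply that the other instances are computationally hard. The objective $-x_{11}x_{22}$ is solved by taking the better of two LAPs. It is also a single non-bipartite matching problem: add to $K_{n,n}$ an edge of cost $c_{11}+c_{22}-1$ between facilities 1 and 2, and an edge of cost 0 between locations 1 and 2. Our results leave open which QAPs have small models in non-bipartite matching or in general totally unimodular programs. They also leave open whether Theorem 2 holds without its decoding assumption.
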